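# The Exact Threshold for Total Variation Stability of the Non-Linear Filter for Lyapunov Regular Deterministic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the nonlinear filter for a deterministic signal forgets its prior in total variation. We assume that the signal is a $C^2$ flow in a bounded trapping region, that the prior has a density, and that Lyapunov exponents exist at almost every initial point. The model is uniformly observable on each unit time window, with gain $\rho_n=e^{2\gamma n+o(n)}$ on the $n$-th window. For $\gamma>0$, the conditional law of the initial condition converges to a measure with a density on an immersed manifold. Its tangent space consists of the directions in which the observability Gramian of the linearised model stays bounded. If $\gamma>0$, or if the smallest exponent $\lambda_{\min}$ is negative, the filter is stable in total variation if and only if this Gramian almost surely diverges in every direction. The threshold is thus $\gamma=-\lambda_{\min}$, and a series test decides the critical case. Above the threshold we find the exact rate of stability for smooth priors. We also find the threshold for ergodic invariant priors. The results apply to all conservative $C^2$ systems on compact manifolds that have a negative exponent almost everywhere, and near the classical Lorenz attractor.

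## 1. Introduction

In Bayesian data assimilation, the state of a system is described by its conditional distribution given noisy observations. The distribution of the present state is the *filter*, and that of the initial state is the *smoother*. Both depend on a prior which is seldom known, and the filter is called stable if this dependence disappears with time.

Models of the atmosphere and the ocean are often deterministic and chaotic. For such a model the filter is the image of the smoother under an invertible map. Two filters therefore merge in total variation only if the two smoothers do. Stability in this sense means that the prior eventually has no influence on any question about the trajectory, whether it concerns the past or an arbitrarily distant future. This paper finds how accurate the observations must be for that to happen, and what remains unknown when they are less accurate.

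### 1.1. A summary of previous results

Cérou [5] proved concentration of the smoother when information accumulates at the same rate in all directions. Reddy and Apte [18] adapted his method with chaotic systems in mind. They proved concentration of the smoother, and deduced stability of the filter, for gains that tend to infinity at most polynomially, under an assumption on the separation of orbits. They asked whether that assumption holds for the Lorenz models, and noted that their conditions on the gain might not be optimal. They left open the rate of convergence and the structure of the limiting distribution. For linear models, rate and structure are described by Lyapunov exponents [4, 7].

More is known about weak merging of filters. It follows from observability on compact spaces [23], and holds at an exponential rate for uniformly hyperbolic maps [14]. The accuracy of the filter is studied in [20]. These results do not concern total variation.

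The known negative results are for a fixed noise level. Lalley [10] and Lalley and Nobel [11] showed that summably close orbits cannot be told apart in Gaussian noise. Judd and Smith [8] introduced sets of indistinguishable states. The closest result is that of Paulin, Jasra, Crisan and Beskos [15], who proved that the smoother does not concentrate for the geometric Lorenz model and some other systems.

### 1.2. Main contributions

Under the assumptions of Section 2.3, we show that the nonlinear problem is decided by the subspace

$$V(x)=\Big\{v\in T_xX:\ \sum_{n\ge0}\rho_n|D\phi_n(x)v|^2<\infty\Big\}.$$

For $\gamma>0$ and a prior with a density, Theorem 3.1 identifies the limit of the smoother, up to equivalence, as volume on a manifold tangent to $V(x_0)$, restricted to the set where the prior density is positive. Theorem 3.8 shows that $V(x_0)=\{0\}$ is necessary and sufficient for stability in total variation. It also covers $\gamma=0$ when some exponent is negative. Theorem 3.9 gives the rate, and Theorem 5.1 treats invariant priors, which may be singular.

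The threshold is set by the fastest contraction, and not by the entropy. In particular, no polynomial gain suffices for the Lorenz attractor. The question in [18] about the Lorenz models has a negative answer (Section 3.2).

We use the Lyapunov–Perron method, and the stable manifolds it produces are those of Pesin [16] and Ruelle [19]. Their absolute continuity is classical on nonuniformly hyperbolic sets [16, 17]. We prove the version needed here, which uses only forward exponents and includes the finer laminations that appear at a critical gain. Exponentially shrinking dynamical balls occur in [21] and [9]. Gaussian chaining was applied to this problem in [5, 18].

### 1.3. Organization of the paper

Section 2 contains the model and the assumptions. The main theorems are proved in Section 3 and carried over to discrete time in Section 4. Section 5 concerns priors on the attractor. Section 6 gives examples, and Section 7 concludes.

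## 2. Continuous time nonlinear smoother and filter

### 2.1. Setup

Let $X$ be a complete $p$-dimensional Riemannian manifold with distance $d$ and volume $m$. Let $\{\phi_t\}_{t\in\mathbb R}$ be the flow of a $C^2$ vector field. We put $T=\phi_1$ and write $x_n=T^nx$, $y_n=T^ny$. The initial condition $x_0$ has law $\mu$, and we observe

$$Y_t=\int_0^t h(s,\phi_s x_0)\,ds+W_t .$$

Here $h$ is Borel, locally bounded and vector valued, and $W$ is a standard Brownian motion independent of $x_0$. Let $\mathcal F^Y_t$ be the observation filtration, and $\mathbb P^x$ the law of $Y$ given $x_0=x$.

The smoother $\pi^0_t$ is the law of $x_0$ given $\mathcal F^Y_t$, for $t\le\infty$. For finite $t$, Bayes' rule gives

$$\pi^0_t(dx)\propto Z(t,x)\,\mu(dx),\qquad \log Z(t,x)=\int_0^t h(s,\phi_sx)^{\top}dY_s-\frac12\int_0^t|h(s,\phi_sx)|^2ds .$$

The filter is $\pi_t=(\phi_t)_*\pi^0_t$. By martingale convergence, $\pi^0_t\to\pi^0_\infty$ weakly, almost surely. The smoother is *consistent* if $\pi^0_\infty=\delta_{x_0}$ almost surely. We write $\sim$ for equivalence of measures.

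### 2.2. Stability of the filter

Let $\bar\pi^0_t$ and $\bar\pi_t$ be computed from the same observations with a prior $\nu\sim\mu$, and let $J=d\nu/d\mu$. Since $\phi_t$ is invertible, the total variation norms satisfy

$$\|\pi_t-\bar\pi_t\|=\|\pi^0_t-\bar\pi^0_t\|=\frac{\pi^0_t\big(|J-\pi^0_t(J)|\big)}{\pi^0_t(J)} .\tag{2.1}$$

The filter is *stable in total variation* if (2.1) tends to zero almost surely for every $\nu\sim\mu$.

### 2.3. Main assumptions

**Assumption 2.1.** There is a bounded open set $U$ with $\mu(U)=1$ and $\phi_tU\subset U$ for $t\geq 0$.

**Assumption 2.2 (Observability).** There are $R\ge1$ and gains $\rho_n>0$ such that, for $n\ge0$ and $x,y\in U$,

$$\rho_n\,d(x,y)^2\le\int_n^{n+1}|h(s,\phi_{s-n}x)-h(s,\phi_{s-n}y)|^2ds\le R\rho_n\,d(x,y)^2 .$$

The limit $\gamma=\lim\frac1{2n}\log\rho_n$ exists in $[0,\infty)$.

Call $x\in U$ *regular* if $\frac1n\log s_i(DT^n(x))$ converges for each singular value $s_i$. The limits are the Lyapunov exponents of $x$. We put $\chi(x)=-\lambda_{\min}(x)$.

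**Assumption 2.3.** $\mu$-almost every point is regular.

Let $x$ be regular and $A^n=DT^n(x)$. By [19, Proposition 1.3], $((A^n)^{\top}A^n)^{1/2n}$ converges to a positive symmetric operator $\Lambda$, and $|A^nv|=e^{\lambda n+o(n)}$ for each eigenvector $v$ of $\Lambda$ with eigenvalue $e^\lambda$. In an eigenbasis, the columns of $A^n\Lambda^{-n}$ and its determinant all have size $e^{o(n)}$. Hence

$$A^n=L_n\Lambda^n,\qquad \|L_n^{\pm1}\|=e^{o(n)} .\tag{2.2}$$

For $n\le\infty$ define

$$D_n(x,y)^2=\sum_{j<n}\rho_j\,d(x_j,y_j)^2,\qquad |v|_n^2=\sum_{j<n}\rho_j|A^jv|^2,$$

and

$$\mathcal I(x)=\{y\in X:D_\infty(x,y)<\infty\},\qquad V(x)=\{v:|v|_\infty<\infty\}.$$

The sets $\mathcal I(x)$ partition $X$, and we call them *classes*. By the Cameron–Martin theorem,

$$\mathbb P^x\sim\mathbb P^y\quad\text{if }x,y\in U\text{ lie in the same class.}\tag{2.3}$$

### 2.4. Discussion about the assumptions

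1. **Observability.** The inequalities in Assumption 2.2 are those of [18], with the window length as the unit of time. We do not require the gain to be monotone or unbounded. Partial observations are allowed.

2. **The linearised model.** The form $|v|_n^2$ is the observability Gramian of the tangent linear model observed with gain $\rho_j$. Thus $V(x)$ is the range of the limiting covariance of the Kalman smoother for that model.

3. **Regularity.** Assumption 2.3 requires no invariant measure, ergodicity or hyperbolicity. Zero and repeated exponents are allowed. We verify it in Sections 6.1 and 6.2, and examine its necessity in Section 6.3.

## 3. Main results

We first describe the limit of the smoother. Stability is deduced in Section 3.1.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold and $\gamma>0$.*

*(a) For regular $x$, the class $\mathcal I(x)$ is an injectively immersed $C^1$ manifold of dimension $\dim V(x)$, with tangent space $V(x)$ at $x$. If $V(x)=\{0\}$, then $\mathcal I(x)=\{x\}$.*

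*(b) Almost surely, $\pi^0_\infty(\mathcal I(x_0))=1$.*

*(c) If $\mu$ has a density $q$, then almost surely $\pi^0_\infty$ is equivalent to the volume of $\mathcal I(x_0)$ restricted to $\{q>0\}$.*

*Proof.* We begin with two estimates on the likelihood. For integer $n$, Assumption 2.2 and Kolmogorov's criterion give a version of $Z(n,x)$ that is continuous in $x\in U$. Put $\ell_n(x,y)=\log Z(n,y)-\log Z(n,x)$ and $a_y(s)=h(s,\phi_sy)-h(s,\phi_sx)$. Under $\mathbb P^x$, with norms in $L^2[0,n]$,

$$\ell_n(x,y)=\int_0^na_y^{\top}dW-\tfrac12\|a_y\|^2,\qquad D_n(y,y')\le\|a_y-a_{y'}\|\le\sqrt R\,D_n(y,y').\tag{3.1}$$

**Lemma 3.2.** *Let $(a_y)$ be a family in $L^2$ containing $0$, indexed by a subset of $U$, with $\int a_y^\top dW$ continuous in $y$. Suppose that, for $r\ge1$ and $0<\epsilon\le r$, the members of norm at most $r$ can be covered by $(C_0r/\epsilon)^{C_0}$ balls of radius $\epsilon$. Then*

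$$\mathbb P\Big(\exists y:\ \|a_y\|\ge r,\ \int a_y^\top dW\ge\tfrac12\|a_y\|^2\Big)\le Ce^{-cr^2},$$

*where $C,c>0$ depend only on $C_0$.*

*Proof.* By Dudley's bound [12], the supremum of the integral over $\|a_y\|\le2s$ has mean at most $Cs$ for $s\ge1$. By Gaussian concentration [12], it exceeds $s^2/2$ with probability at most $Ce^{-cs^2}$. Sum over $s=2^ir$, $i\geq0$. ∎

A *replica at time* $t\le\infty$ is a point $y$ drawn from $\pi^0_t$, independently of $x_0$ given $\mathcal F^Y_t$. The joint law of $x_0$, $y$ and the observations up to time $t$ is symmetric in $x_0$ and $y$.

**Lemma 3.3.** *If $y$ is a replica at a time $t\ge n+1$, then $\mathbb P(\sqrt{\rho_n}\,d(x_n,y_n)\ge r)\le Ce^{-cr^2}$, uniformly in $n$ and $t$.*

*Proof.* The event is symmetric in $x_0$ and $y$, while $(\ell_{n+1}-\ell_n)(x_0,y)$ is antisymmetric. We therefore lose at most a factor of two by requiring also that this quantity be nonnegative. Now condition on $x_0$ and apply Lemma 3.2 on $[n,n+1]$. The covering condition holds because the $L^2$ distance on that window is comparable to $\sqrt{\rho_n}\,d(y_n,y'_n)$, and $\bar U$ is a compact subset of a manifold. ∎

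We next compare nonlinear and linear orbits. Fix a regular $x$ and $\beta>0$ such that $-\beta$ is not an exponent of $x$. Put $M=e^\beta\Lambda$. Let $F$ be the sum of the eigenspaces of $M$ with eigenvalue less than one, $P$ the orthogonal projection onto $F$, and $Q=I-P$. For $N\le n\le\infty$ define

$$d_{N,n}(y,y')=\sup_{N\le j\le n}e^{\beta j}d(y_j,y'_j),\qquad\|\xi\|_{N,n}=\sup_{N\le j\le n}e^{\beta j}|A^j\xi| .$$

Let $B_{N,n}(x,r)$ be the open ball for $d_{N,n}$, and put $m_N(E)=m(T^NE)$. Note that $\|\xi\|_{N,\infty}$ is finite exactly when $\xi\in F$. Finally, let

$$\mathcal S^\beta(x)=\{y:e^{\beta j}d(x_j,y_j)\to0\}.$$

**Lemma 3.4.** *There is $N_0(x)$ such that, for finite $N\ge N_0$ and $N\le n\le\infty$, there is a $C^1$ map $\Psi=\Psi_{N,n}:\{\|\xi\|_{N,n}<1\}\to X$ with $\Psi(0)=x$, $D\Psi(0)=I$ and the following properties.*

*(i) $\Psi$ is $2$-bi-Lipschitz from $\|\cdot\|_{N,n}$ to $d_{N,n}$, and its image contains $B_{N,n}(x,\frac12)$.*

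*(ii) $\Pi\circ\Psi=P$, where $\Pi(y)=P(A^N)^{-1}\exp_{x_N}^{-1}(y_N)$.*

*(iii) If $n<\infty$, the Jacobian of $\Psi$ with respect to $m_N$ is within a factor of two of a positive constant.*

*(iv) If $n=\infty$, the image of $\Psi$ lies in $\mathcal S^\beta(x)$.*

*Proof.* Use the coordinates $z_j=e^{\beta j}L_j^{-1}\exp_{x_j}^{-1}(y_j)$. By (2.2), the orbit equation becomes

$$z_{j+1}=Mz_j+g_j(z_j),\qquad g_j(0)=0,\quad Dg_j(0)=0 .\tag{3.2}$$

For large $j$, the map $g_j$ is defined on $\{|L_jz|\le2\}$ and satisfies $\|Dg_j\|,\|D^2g_j\|\le e^{-\beta j/2}$ there.

Give sequences $z=(z_j)_{N\le j\le n}$ the norm $\sup_j|L_jz_j|$, and set

$$\mathcal N(z)_j=\sum_{N\le i<j}M^{j-i-1}Pg_i(z_i)-\sum_{j\le i<n}M^{j-i-1}Qg_i(z_i).$$

Since $\mathcal N(z)_{j+1}-M\mathcal N(z)_j=g_j(z_j)$, a sequence solves (3.2) if and only if

$$z_j=M^j\xi+\mathcal N(z)_j\quad\text{for some }\xi\text{ and all }j .\tag{3.3}$$

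The sequence $(M^j\xi)$ has norm $\|\xi\|_{N,n}$.

Choose $\theta\in(0,1)$ bounding $\|MP\|$ and $\|M^{-1}Q\|$. In the variables $L_jz_j$, the norms of all the blocks of $D\mathcal N$ add up to at most

$$\eta_N=\sum_{i,j\ge N}\|L_j\|\,\theta^{|j-i-1|}e^{-\beta i/2}\,\|L_i^{-1}\| .$$

By (2.2) this series converges, so $\eta_N\to0$. For large $N$, the contraction principle gives a unique solution of (3.3) of norm at most $2$ whenever $\|\xi\|_{N,n}<1$. It depends on $\xi$ in a $C^1$ way. Let $\Psi(\xi)$ be the point whose orbit it describes.

The map $\mathcal N$ is $\eta_N$-Lipschitz, and exponential maps are nearly isometric on small balls. This gives (i). Applying $P$ to (3.3) at $j=N$ gives (ii). Convergence of the series gives $L_j\mathcal N(z)_j\to0$, and hence (iv). Also $D\mathcal N(0)=0$, so $D\Psi(0)=I$.

For (iii), let

$$\mathcal E(z)=\big(z_N,\ (z_{j+1}-Mz_j-g_j(z_j))_{N\le j<n}\big),$$

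and let $\mathcal E_0$ be the same map with $g=0$. Both have triangular derivatives of determinant one. The map $\mathcal E_0\circ(I-\mathcal N)\circ\mathcal E^{-1}$ changes only the first coordinate. When the other coordinates vanish, it sends $z_N$ to $M^N\xi$. Thus, along orbits,

$$\det\frac{\partial(M^N\xi)}{\partial z_N}=\det(I-D\mathcal N).$$

The trace norm of $D\mathcal N$ in the variables $L_jz_j$ is at most $p\eta_N$. So this determinant lies between $1-p\eta_N$ and $e^{p\eta_N}$, for every $n$. This proves (iii). ∎

The choice of $N_0$ involves only the numbers $\|L_j^{\pm1}\|$ and the exponents, so we take it to be Borel in $x$. By (ii), $\Psi_{N,\infty}$ is an embedding. For any $r\le\frac12$, the set $\mathcal S^\beta(x)$ is the increasing union of the balls $B_{N,\infty}(x,r)$. It is therefore an injectively immersed $C^1$ manifold tangent to $F$, which we call a *leaf*.

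For the rest of the proof of the theorem, choose a rational $\beta\in(0,\gamma)$ such that

$$x\text{ has no exponent in }(-\gamma,-\beta].\tag{3.4}$$

Let $F_0\subset F$ be the eigenspace of $\Lambda$ for $e^{-\gamma}$, which may be zero, and let $P_0$ be the orthogonal projection onto it. Comparing exponential rates gives

$$V(x)=(F\ominus F_0)\oplus(V(x)\cap F_0).\tag{3.5}$$

**Lemma 3.5.** *There is a $C^1$ submersion $\Theta:\mathcal S^\beta(x)\to F_0$ with $\Theta(x)=0$ and $D\Theta(x)=P_0$, which is injective if $F=F_0$. For each large $N$ there is $C=C(x,N)$ such that $y=\Psi_{N,\infty}(\xi)$ and $y'=\Psi_{N,\infty}(\xi')$ satisfy, for all $n$,*

$$\tfrac12|\Theta y-\Theta y'|_n-C|\xi-\xi'|\le D_n(y,y')\le2|\Theta y-\Theta y'|_n+C|\xi-\xi'| .\tag{3.6}$$

*Proof.* Put $b=e^{\beta-\gamma}<1$, so that $\|MP\|\le b$. Take $N$ so large that $b^{-1}\sum_{i\ge N}e^{-\beta i/2}\le\frac14$. Then $\mathcal N$ is $\frac14$-Lipschitz for the norm $\sup_j b^{-j}|z_j|$ as well. Applying this to the successive approximations for (3.3), we obtain

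$$|z_j-z'_j|\le2b^j|\xi-\xi'|,\qquad |g_j(z_j)-g_j(z'_j)|\le2b^je^{-\beta j/2}|\xi-\xi'| .$$

Define

$$\Theta=P_0\xi+\sum_{i\ge N}b^{-i-1}P_0\,g_i(z_i).$$

This is a $C^1$ function of $\xi$ on a convex set, and $\|D\Theta-P_0\|\le\frac12$. It is therefore a submersion, and it is injective if $F=F_0$. At $\xi=0$ its derivative is $P_0$.

By (3.3),

$$z_j-b^j\Theta=M^j(P-P_0)\xi+\sum_{N\le i<j}M^{j-i-1}(P-P_0)g_i(z_i)-\sum_{i\ge j}M^{j-i-1}(Q+P_0)g_i(z_i).$$

Since $\|M(P-P_0)\|<b$, the right side has Lipschitz constant at most $Cb^je^{-2cj}$ in $\xi$, for some $c>0$. In particular $\Theta=\lim b^{-j}z_j$. So $\Theta$ does not depend on $N$, and it is defined on the whole leaf.

In the original coordinates this says that, for $j\ge N$,

$$\big|\exp_{x_j}^{-1}y_j-\exp_{x_j}^{-1}y'_j-A^j(\Theta y-\Theta y')\big|\le Ce^{-(\gamma+c)j}|\xi-\xi'| .$$

The series $\sum\rho_je^{-2(\gamma+c)j}$ converges, and the terms with $j<N$ contribute at most $C|\xi-\xi'|$. This gives (3.6). ∎

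*Proof of (a).* Each class lies in one leaf, because $\beta<\gamma$. By (3.6), the classes in $\mathcal S^\beta(x)$ are the fibres of the submersion

$$\mathcal S^\beta(x)\to F_0/(V(x)\cap F_0)\tag{3.7}$$

induced by $\Theta$. With (3.5), this gives the dimension and the tangent space. If $V(x)=\{0\}$, then $F=F_0$ and the map (3.7) is injective.

*Proof of (b).* Let $y$ be a replica at time $\infty$, and let $E=\{D_\infty(x_0,y)=\infty\}$. Since $E$ is symmetric and $\ell_n$ is antisymmetric,

$$\mathbb P(E)\le2\,\mathbb P\big(E,\ \ell_n(x_0,y)\ge0\big)\quad\text{for every }n.\tag{3.8}$$

Condition on $x_0=x$. By Lemma 3.3 and the Borel–Cantelli lemma, $d(x_j,y_j)\le j\rho_j^{-1/2}$ for large $j$. Hence $y\in\mathcal S^\beta(x)$.

Fix a large $N$, and consider the functions $a_{y'}\in L^2[0,n]$ with $y'\in U\cap B_{N,\infty}(x,\frac12)$. By (3.1) and (3.6), they depend in a Lipschitz way on $(\Theta y',\xi')\in F_0\times F$, for the norm $|\cdot|_n+|\cdot|$. Those of norm at most $r$, where $r\geq1$, have parameters of norm at most $Cr$. The parameter space has dimension at most $2p$, so Lemma 3.2 applies with constants independent of $n$.

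On $E$ we have $D_n(x,y)\to\infty$. Thus, for every $r$,

$$\limsup_n\mathbb P\big(E,\ \ell_n(x,y)\ge0\mid x_0=x\big)\le\mathbb P\big(y\notin B_{N,\infty}(x,\tfrac12)\mid x_0=x\big)+Ce^{-cr^2}.$$

Let $r\to\infty$ and then $N\to\infty$. Dominated convergence in (3.8) gives $\mathbb P(E)=0$, which is (b).

For (c), let $m_x$ be the volume of $\mathcal I(x)$, that is, Hausdorff measure of dimension $\dim V(x)$ restricted to this class. The set $\mathcal I_r(x)=\{y:D_\infty(x,y)\le r\}$ is compact and lies in one chart $\Psi_{N,\infty}$, so it has finite volume. These sets are the sections of a closed relation. Hausdorff measure is a Borel function of a compact set, so a monotone class argument shows that $x\mapsto m_x(E\cap\mathcal I_r(x))$ is Borel for every Borel $E$.

**Lemma 3.6.** *Let $E\subset X$ be Borel.*

*(i) If $m(E)=0$, then $m_x(E)=0$ for $m$-almost every regular $x$.*

*(ii) If $E$ consists of regular points and $m_x(E)=0$ for $m$-almost every $x\in E$, then $m(E)=0$.*

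*Proof.* It is enough to work on the set $G$ of regular points satisfying (3.4) for one rational $\beta$. Put $G_N=\{x\in G:N_0(x)\le N\}$. We first prove both statements with leaves in place of classes. Fix $N$, and let $m^x_n$ be the normalised restriction of $m_N$ to $B_{N,n}(x,\frac14)$.

*Step 1. For $x\in G_N$, every weak limit point of $m^x_n$ is absolutely continuous on the leaf of $x$. It also dominates a fixed measure equivalent to leaf volume on $B_{N,\infty}(x,\frac1{32})$.*

By Lemma 3.4(i) and (iii), the pullback of $m^x_n$ by $\Psi_{N,n}$ lies between constant multiples of the uniform laws on the $\|\cdot\|_{N,n}$-balls of radii $\frac18$ and $\frac12$.

Let $\omega_n$ be the volume in $F^\perp$ of its unit ball for this norm. Every slice $\{P\xi=v\}$ of the larger ball has volume at most $\omega_n$. The slice of the smaller ball has volume at least $16^{-p}\omega_n$ if $\|v\|_{N,\infty}<\frac1{16}$. The projections of both balls to $F$ lie in a fixed bounded set.

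By Lemma 3.4(ii), $\Pi_*m^x_n$ therefore has a density that is bounded above, and bounded below on $\{\|v\|_{N,\infty}<\frac1{16}\}$, uniformly in $n$. Any limit point of $m^x_n$ is carried by $B_{N,\infty}(x,\frac12)$, where $\Psi_{N,\infty}$ inverts $\Pi$. This proves the claim.

*Step 2. For Borel $O$ and $t>0$, with $C$ independent of $n$,*

$$m_N\{x\in G_N:m^x_n(O)>t\}\le Cm_N(O)/t,\qquad m_N\{x\in O\cap G_N:m^x_n(O)<t\}\le Ct .\tag{3.9}$$

In either set choose a maximal $\frac14$-separated subset for $d_{N,n}$. The balls of radius $\frac14$ around its points cover the set. The centres of the balls containing a given point lie in a single chart, where they are $\frac18$-separated in a unit ball. There are thus at most $17^p$ of them. All the balls lie in a bounded set independent of $n$. Summing over the balls gives (3.9).

*Step 3. The statements hold for leaves.*

Let $m(E)=0$. Suppose that $x\in G_N$ and that $E$ has positive leaf volume in $B_{N,\infty}(x,\frac1{32})$. By Step 1 there is $t(x)>0$ with $\liminf_n m^x_n(O)>t(x)$ for every open $O\supset E$. By (3.9), the set of such $x$ with $t(x)>t$ has outer measure at most $Cm_N(O)/t$, which is arbitrarily small. Letting $t\to0$ and $N\to\infty$ proves (i) for leaves.

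Next let $E\subset G_N$ be compact, and null in the leaf of each of its points. By Step 1, $m^x_n(E)\to0$ for $x\in E$. The second inequality in (3.9) gives $m_N(E)\le Ct$ for every $t$. Inner regularity now gives (ii) for leaves.

*Step 4. The statements hold for classes.*

For (ii), discard a null set so that $E$ is null in every class that it meets. By Fubini's theorem for the submersion (3.7), $E$ is null in the leaf of each of its points. So $m(E)=0$ by Step 3.

For (i), let $E'=\{x\in G:m_x(E)>0\}$. For almost every $x\in G$, the set $E$ is null in the leaf of $x$. By Fubini's theorem for (3.7), so is $E'$. Step 3 gives $m(E')=0$. ∎

**Lemma 3.7.** *Let $K$ be a sub-probability kernel with $K(x,\cdot)$ carried by $\mathcal I(x)\cap U$. If $\mu K\sim\mu$, then $\pi^0_\infty K\sim\pi^0_\infty$ almost surely. This holds also for $\gamma=0$.*

*Proof.* Consider the measure $\int\mu(dx)K(x,dy)\mathbb P^x(dY)$ on pairs $(y,Y)$. By (2.3), it has the same null sets as $\mu K(dy)\mathbb P^y(dY)$. It is therefore equivalent to the law of $(x_0,Y)$. Disintegrate both measures with respect to the law of $Y$. ∎

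*Proof of (c).* Let $\Sigma$ be the set of regular points where $q>0$. For $x\in\Sigma$ put

$$K(x,E)=\sum_{r\ge1}2^{-r}\,\frac{m_x(E\cap\Sigma\cap\mathcal I_r(x))}{1+m_x(\mathcal I_r(x))}.\tag{3.10}$$

Lemma 3.6 says that $\mu K\sim\mu$. Hence $\pi^0_\infty\sim\pi^0_\infty K$. By (b), for $\pi^0_\infty$-almost every $x$ the measure $K(x,\cdot)$ is equivalent to $m_{x_0}$ restricted to $\Sigma$. Finally, Lemma 3.6(i) lets us replace $\Sigma$ by $\{q>0\}$. This completes the proof of Theorem 3.1. ∎

### 3.1. Stability of the filter

**Theorem 3.8.** *Suppose that Assumptions 2.1–2.3 hold, that $\mu\ll m$, and that either $\gamma>0$ or $\chi>0$ $\mu$-almost everywhere. Let $\mathcal C$ be the event that*

$$\sum_{n\ge0}\rho_n|D\phi_n(x_0)v|^2=\infty\quad\text{for every }v\ne0 .$$

*(a) Almost surely, $\pi^0_t\to\delta_{x_0}$ if and only if $\mathcal C$ occurs.*

*(b) For every $\nu\sim\mu$, $\|\pi_t-\bar\pi_t\|\to0$ almost surely on $\mathcal C$.*

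*(c) There is $\nu\sim\mu$, with $d\nu/d\mu$ smooth and positive, for which $\|\pi_t-\bar\pi_t\|$ has a positive limit almost surely off $\mathcal C$.*

*Thus the filter is stable in total variation if and only if $\mathbb P(\mathcal C)=1$. The event $\mathcal C$ occurs when $\gamma>\chi(x_0)$ and fails when $\gamma<\chi(x_0)$.*

*Proof.* For $\gamma>0$, part (a) follows from Theorem 3.1.

Let $\gamma=0$. Then $\mathcal C$ almost surely fails, and we show that $\pi^0_\infty(\{x_0\})=0$. For rational $\gamma'>0$, form the kernel (3.10) from the sequence $\rho_ne^{2\gamma'n}$. Its classes are contained in the original ones, so Lemmas 3.6 and 3.7 give $\pi^0_\infty\sim\pi^0_\infty K$. If $\gamma'<\chi(x_0)$, the new class of $x_0$ has positive dimension. Then $K(x,\{x_0\})=0$ for every $x\in\Sigma$, and (a) follows.

The function $u\mapsto\pi^0_t(|J-u|)$ is $1$-Lipschitz, and it is a convergent martingale for each rational $u$. So the right side of (2.1) converges almost surely to its value at $t=\infty$. That value is zero exactly when $J$ is constant $\pi^0_\infty$-almost everywhere. This gives (b).

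If $\pi^0_\infty$ is a point mass, it is almost surely $\delta_{x_0}$. So it is not a point mass off $\mathcal C$. Let $\iota$ be a smooth embedding of $X$ in a Euclidean space, and take $J$ proportional to $e^{\langle u,\iota\rangle}$. For a measure that is not a point mass, the vectors $u$ making $J$ almost everywhere constant form a proper subspace. By Fubini's theorem, almost every $u$ satisfies (c). ∎

**Theorem 3.9.** *Suppose that Assumptions 2.1–2.3 hold with $\gamma>0$, that $\mu$ has a density which is continuous on $U$, and that $J$ is a positive $C^2$ function on $X$. Almost surely on $\{\gamma>\chi(x_0)\}$, along integer times,*

$$\limsup_{n\to\infty}\frac1n\log\|\pi_n-\bar\pi_n\|\le-(\gamma-\chi(x_0)).$$

*The limit exists and equals the right side whenever $dJ(x_0)$ is not identically zero on the eigenspace of $\Lambda$ with the smallest eigenvalue.*

*Proof.* Put $\Delta_n=\pi^0_n(|J-J(x_0)|)$ and $\Delta'_n=\pi^0_n(|J-\pi^0_n(J)|)$. Clearly $\Delta'_n\le2\Delta_n$. By the conditional Markov inequality and the Borel–Cantelli lemma, $|J(x_0)-\pi^0_n(J)|\le n^2\Delta'_n$ for large $n$. Then $\Delta_n\le(1+n^2)\Delta'_n$. By (2.1), it suffices to find the rate of $\Delta_n$.

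Condition on $x_0=x$. Take $\epsilon>0$ with $10p\epsilon<\gamma-\chi^+$, where $\chi^+=\max(\chi,0)$, and let

$$E_n^\pm=\{y:d(x_n,y_n)\le e^{-(\gamma\mp\epsilon)n}\}.$$

Use the coordinates of (3.2) with $\beta=\gamma-2\epsilon$. The inverse of the $j$-th step has Lipschitz constant at most $e^{\chi-\beta}+Ce^{-\beta j/2}$, and $e^{\chi-\beta}<1$. For $y\in E_n^+$ we have $|z_n|\le e^{-\epsilon n+o(n)}$. So, for large $n$, the backward orbit stays in the coordinate domains down to time $N_0$. The remaining steps cost a constant factor. Hence, uniformly for $y\in E_n^+$ and $0\le j\le n$,

$$d(x_j,y_j)\le e^{\chi(n-j)+o(n)}\,d(x_n,y_n).\tag{3.11}$$

By Lemma 3.3 on the window $[n-1,n]$, with $r=n$, the complement of $E_n^+$ has $\pi^0_n$-mass at most $e^{-cn^2}$ for large $n$. With (3.11) this gives $\Delta_n\le e^{-(\gamma-\chi-\epsilon)n+o(n)}$, which proves the upper bound.

For the lower bound put $w_j=\exp_{x_j}^{-1}y_j$. Taylor's formula gives

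$$|(A^{j+1})^{-1}w_{j+1}-(A^j)^{-1}w_j|\le e^{\chi j+o(n)}|w_j|^2 .$$

Sum over $j<n$, use (3.11), and expand $J$ at $x$. On $E_n^+$ we obtain

$$J(y)-J(x)=dJ(x)(A^n)^{-1}w_n+O\big(e^{(\chi+\chi^+)n+o(n)}|w_n|^2\big).$$

Let $\delta_n=e^{-(\gamma-\chi+3p\epsilon)n}$. The error term is $o(\delta_n)$. By (2.2) and the hypothesis on $dJ$, the linear form in $w_n$ has norm $e^{\chi n+o(n)}$. So on

$$S_n=\{y\in E_n^+:|J(y)-J(x)|\le\delta_n\}$$

the vector $w_n$ lies in a slab of width $e^{-(\gamma+3p\epsilon)n+o(n)}$.

By (3.11), both $\det DT^n$ and the prior density vary by a bounded factor on $E_n^+$. Comparing volumes at time $n$ gives $\mu(S_n)\le e^{-\epsilon n}\mu(E_n^-)$ for large $n$.

The likelihood ratio $e^{\ell_n(x,y)}$ has mean one. Hence $\int_{S_n}e^{\ell_n}d\mu\le n^2\mu(S_n)$ for large $n$, almost surely. On $E_n^-$, (3.11) gives $D_n(x,y)\le e^{-\epsilon n+o(n)}$. The $\mu$-average of $\ell_n(x,\cdot)$ over $E_n^-$ is therefore Gaussian with exponentially small mean and variance. By Jensen's inequality, $\int e^{\ell_n}d\mu\ge\frac12\mu(E_n^-)$ for large $n$, almost surely.

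It follows that $\pi^0_n(S_n)\to0$, so $\Delta_n\ge\delta_n/2$ for large $n$. Let $\epsilon\to0$. ∎

### 3.2. Comparison with the results in [18]

The condition $t\rho_t\le C'\int_0^t\rho_s\,ds$ in [18] forces at most polynomial growth, so $\gamma=0$ there. The separation assumption [18, Assumption 2.4] reads, in our notation,

$$D_n(x,y)^2\ge L(b)^2\sum_{j<n}\rho_j\tag{3.12}$$

for all $n$ and almost all pairs in $U$ with $d(x,y)\ge b$, where $L(b)>0$.

Each $D_n$ is continuous, so (3.12) extends to every pair in $U$ with $d(x,y)>b$. It therefore fails as soon as $U$ contains distinct points with $d(x_n,y_n)\to0$.

Anosov maps have such pairs, and so does every volume contracting flow with $\overline{\phi_tU}\subset U$ for $t>0$. Indeed, $U$ then carries an invariant measure. Its typical points are regular and have a negative exponent, and Lemma 3.4 provides the pair. Thus (3.12) is false for the Lorenz 63 and Lorenz 96 models, which answers the question in [18].

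Theorem 3.8 shows that no other argument can repair this. For regular systems with a negative exponent and a prior with a density, the smoother is inconsistent at every polynomial gain. This does not contradict weak merging of the filters.

## 4. Discrete time nonlinear filter

### 4.1. Setup

In discrete time we allow the dynamics to depend on time. Let $T_1,T_2,\dots$ be known diffeomorphisms of $X$, and put $T^n=T_n\circ\cdots\circ T_1$ and $x_n=T^nx_0$. Let $U$ be open with $\mu(U)=1$. We assume that all the sets $T^nU$, $n\geq0$, lie in one bounded set $U'$, and that the maps $T_n^{\pm1}$ are $C^2$-bounded on bounded sets, uniformly in $n$.

The observations are $Y_n=h_n(x_n)+W_n$, with independent standard Gaussian noise. We assume that

$$\rho_nd(x,y)^2\le|h_n(x)-h_n(y)|^2\le R\rho_nd(x,y)^2\qquad(x,y\in U'),$$

with $\gamma$ as before. Observability over a fixed number of steps reduces to this case by grouping the steps. The smoother and filter at time $n$ are conditioned on $Y_0,\dots,Y_{n-1}$.

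### 4.2. Stability of the filter

**Theorem 4.1.** *Theorems 3.1, 3.8 and 3.9 hold for this model, with the conditions of Section 4.1 in place of Assumptions 2.1 and 2.2.*

*Proof.* Section 3 uses the dynamics only through boundedness of the forward orbits, uniform $C^2$ bounds on each step and its inverse, and (2.2). It never uses that the steps are equal. It uses the observations only through (2.3) and (3.1), including the version of (3.1) for a single window. These hold with sums in place of integrals. ∎

## 5. Structure of the conditional distribution for priors on the attractor

If the system has been running for a long time, the natural prior is an invariant measure, which is usually singular. Let $\eta$ be an ergodic invariant probability measure for the flow, with $\eta(U)=1$. Almost every point is regular, by Oseledets' theorem.

We use the following results of Ledrappier and Young [13], applied to $T^{-1}$. They are stated for compact manifolds, to which we reduce by cutting off the vector field away from $\bar U$. If $\beta>0$ and $-\beta$ is not an exponent, there is a measurable partition $\zeta$ with these properties, modulo null sets.

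- The partitions $T^n\zeta$ increase to the partition into points, and the atoms $(T^{-n}\zeta)(x)$ increase to $\mathcal S^\beta(x)$.
- The conditional measures $\eta_x$ on the atoms have a constant pointwise dimension $\delta(\beta)$. It is non-increasing in $\beta$ and changes only when $-\beta$ crosses an exponent.
- The conditional entropy $H(T\zeta\mid\zeta)$ vanishes if and only if $\delta(\beta)=0$. For small $\beta$ it equals the entropy of $\eta$.

Put $\chi_\eta=\sup\{\beta:\delta(\beta)>0\}$, with $\sup\emptyset=0$. This number is positive exactly when $\eta$ has positive entropy. It is then the fastest rate of contraction along which $\eta$ has positive dimension.

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold and $\mu\sim\eta$. If $\gamma>\chi_\eta$, the smoother is consistent and the filter is stable in total variation. If $\gamma<\chi_\eta$, then $\pi^0_\infty$ almost surely has no atoms, and the filter is not stable in total variation.*

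*Proof.* Equivalent priors give equivalent smoothers, so for the statements about $\pi^0_\infty$ we may take $\mu=\eta$.

Let $\chi_\eta<\beta<\gamma$. Then $T\zeta=\zeta$ modulo null sets, so $\zeta$ is the partition into points. Hence some set of full measure meets each atom of each $T^{-n}\zeta$ at most once. After removing a null set, it meets each leaf at most once. Both $x_0$ and a replica $y$ at time $\infty$ lie in this set. By Lemma 3.3 they lie in the same leaf, so $y=x_0$.

Let $\gamma<\beta<\chi_\eta$. Then $\mathcal S^\beta(x)\subset\mathcal I(x)$. The kernel $K(x,\cdot)=\eta_x$ preserves $\eta$ and has no atoms. By Lemma 3.7, $\pi^0_\infty$ has none either.

The statements about the filter follow as in Theorem 3.8(b) and (c). ∎

## 6. Examples and Discussions

### 6.1. Examples with compact state space

If a $C^2$ system preserves volume on a compact manifold, Oseledets' theorem gives Assumption 2.3 for every prior with a density. No further hypothesis on the dynamics is needed in Theorem 3.1.

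Consider an area preserving $C^2$ Anosov map of the two-torus. By Theorem 4.1, stability in total variation is equivalent to

$$\sum_n\rho_n\,\|DT^n|_{E^s(x_0)}\|^2=\infty\quad\text{almost surely}.$$

For a linear map and $\rho_n=(n+1)^{-a}e^{2\chi n}$, the filter is stable exactly when $a\le1$.

For a nonlinear map, suppose that the Birkhoff sums of $\log\|DT|_{E^s}\|$ have asymptotic variance $\sigma^2>0$. For large $n$ take

$$\rho_n=\exp\big(2\chi n-a\sqrt{n\log\log n}\big).$$

By the law of the iterated logarithm [6], the filter is stable for $a<2\sqrt2\,\sigma$ and unstable for $a>2\sqrt2\,\sigma$.

For these maps we can also find the limit at the polynomial gains considered in [18]. Suppose $\gamma=0$ and $\rho_n/\log n\to\infty$. Lemma 3.3 with $r=C\sqrt{\log n}$ shows that a replica is asymptotic to $x_0$, so it lies on the stable manifold of $x_0$. Stable manifolds are the classes for the gain $\rho_ne^{2\gamma'n}$ with small $\gamma'>0$. Apply Lemma 3.7 to the corresponding kernel (3.10). It shows that $\pi^0_\infty$ is equivalent to arc length on that stable manifold, restricted to $\{q>0\}$.

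### 6.2. Examples with non-compact state space

**Lorenz 63 model.** Let $f$ be the Lorenz vector field with the classical parameters. It has a singular hyperbolic attractor [22]. Lebesgue almost every orbit in a trapping neighbourhood $U$ equidistributes to one measure $\eta$, which gives no mass to equilibria [2]. For suitable $U$, the dominated stable line field $E^s$ extends to a continuous invariant field on $U$ [1].

We check that such an orbit is regular.

- The growth rate along $E^s$ is the time average of a continuous function, so it converges, and its limit is negative.
- The growth rate along $f$ is zero. Otherwise $|f(\phi_tx)|\le e^{-ct}$ at arbitrarily large times. After each such time the orbit would spend a time proportional to $t$ arbitrarily near an equilibrium, contradicting equidistribution.
- Hence $f(x)\notin E^s$. By domination, the angle between $f$ and $E^s$ stays bounded below along the orbit.
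- The determinant of $D\phi_t$ is $e^{-41t/3}$.

Thus volumes have exact growth rates along the flag $E^s\subset E^s\oplus\mathbb Rf\subset\mathbb R^3$. A bounded triangular cocycle whose diagonal entries have exact growth rates is regular, by Lyapunov's criterion [3].

Theorems 3.1, 3.8 and 3.9 therefore apply to priors with a density on $U$. Here $\chi=\frac{41}3+\lambda_{\max}$, numerically about $14.57$. It is enough to observe $\sqrt{\rho_n}\,(x^1,x^3)$ on the $n$-th window. Indeed, $\dot x^1=10(x^2-x^1)$ makes the map from the state to the observed path an injective immersion, and hence bi-Lipschitz on $\bar U$.

**Lorenz 96 model.** Theorem 5.1 applies to every ergodic invariant measure. For priors with a density, we do not know whether Assumption 2.3 holds. It does hold after an arbitrarily small known forcing.

Let $T_n(x)=\phi_1(x)+\kappa_n$, where the $\kappa_n$ are independent, uniform in a small ball, and known to the observer. A large ball is then mapped into itself. Let $u(x)$ be the probability that the orbit of $x$ is regular. Regularity is unaffected by the first steps, so $u(x)=\mathbb E\,u(x_n)$.

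The laws of $x_n$, $n\ge1$, have uniformly bounded densities. Their Cesàro averages therefore have a weak-$*$ limit point in $L^\infty$, which is a stationary law $\eta$. Oseledets' theorem gives $u(x)=\eta(u)=1$.

By Fubini's theorem, for almost every forcing sequence almost every point is regular, and Theorem 4.1 applies. The divergence of the Lorenz 96 field is $-p$, so $\chi\ge1$.

### 6.3. Necessity of Assumption 2.3

Without regularity, the linearised model can give the wrong answer in Theorem 4.1. The following example keeps one bit hidden in whichever coordinate is being contracted.

Fix $\gamma>0$, and put $\rho_n=e^{2\gamma n}$, $h_n(x)=\sqrt{\rho_n}\,x$ and $k=e^{2\gamma+1}$. Let $\mu$ be uniform on the points $(a,b)=(\pm1+u,v)\in\mathbb R^2$ with $|u|,|v|<\frac14$. Let $\psi$ be smooth and compactly supported, and equal to $\pm1$ within distance $\frac12$ of $\pm1$.

Starting from a configuration $(\pm\alpha+\epsilon u,\ \delta v)$ with $\epsilon\le\alpha\le1$ and $\delta\le1$, apply the following cycle.

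1. Contract $a$ by $k^{-1}$ at each step. Meanwhile expand $b$ by factors at most $k$ until $\delta=1$. Then contract $b$ by $k^{-3}$, at least once, until $\delta\le\alpha^2$.
2. Add $\alpha^2\psi(a/\alpha)$ to $b$. Now $b=\pm\alpha'+\delta v$, where $\alpha'=\alpha^2\geq\delta$.
3. Contract $b$ by $k^{-1}$, and $a$ by factors in $[k^{-3},k^{-1}]$, until $\alpha=\alpha'^2$.
4. Subtract $\alpha'^2\psi(b/\alpha')$ from $a$.

The result is $(\epsilon u,\ \pm\alpha'+\delta v)$. Repeat forever, exchanging the roles of the coordinates after each cycle.

All these maps and their inverses are uniformly $C^2$-bounded, and the orbits are bounded. The derivative along each orbit is diagonal, and each diagonal entry equals one infinitely often. Hence $V=\{0\}$.

However, the two points with the same $(u,v)$ are at distance at most $Ck^{-n/2}$ at time $n$. They lie in the same class, so by (2.3) the smoother is not consistent.

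## 7. Conclusions

For the observable models considered here, a prior with a density is forgotten in total variation exactly when the linearised model determines the initial perturbation. This requires that Lyapunov exponents exist almost everywhere, and that the gain grow exponentially or some exponent be negative. For exponential gains, the uncertainty that remains fills a strong stable manifold, or a submanifold of one at a critical gain. Its dimension drops each time $\gamma$ passes the modulus of a negative exponent.

Several questions remain. For subexponential gains we have identified the limit of the smoother only in the Anosov example, and only when $\rho_n/\log n\to\infty$. Theorem 5.1 does not decide the critical case $\gamma=\chi_\eta$. It would also be useful to treat dissipative partial differential equations, where the exponents are unbounded below, and to determine when $\chi_\eta$ is nevertheless finite.
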